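# Exact Sampling of Determinantal Point Processes from Few Entries of the Marginal Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal point process (DPP) on $N$ items is specified by its marginal kernel, a Hermitian matrix $K$ with spectrum in $[0,1]$. The known exact samplers that accept every such kernel factorize an $N\times N$ matrix, however small the expected sample size $n=\operatorname{tr}K$ may be. We give an exact thinning algorithm that uses $O(N(1+n)^2\log^5N)$ operations on average, all preprocessing included. It only queries entries of $K$, computes no eigenvalue, and assumes neither low rank nor a spectral gap. On average it examines at most $3n$ candidate points. We also prove that every exact sampler must read $\Omega(Nn)$ entries of some kernel, and that $\ell\le N$ independent samples can require $\Omega(N\ell)$ entries even when $n<2$. For bounded $n$, the algorithm is therefore optimal up to logarithmic factors, including for repeated sampling.

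**Keywords:** Determinantal point processes; Exact sampling; Thinning; Cholesky decomposition; Sublinear algorithms

**Mathematics Subject Classification:** Primary 68U20; Secondary 60G55

---

Determinantal point processes are random subsets whose inclusion probabilities are the principal minors of a kernel $K$. They are widely used to extract a few dissimilar items from a large collection [12]. In that use, the expected size $n$ of the sample is far smaller than the size $N$ of the ground set. It is natural to ask whether an exact sample can then be drawn without looking at most of the $N^2$ entries of $K$.

The spectral algorithm of Hough et al. [11] starts by diagonalizing $K$. Launay, Galerne and Desolneux [14] removed this step. They obtained a formula for the general marginals of a DPP and used it to thin a dominating Bernoulli process $X$. Their method needs a Cholesky decomposition of $I-K$, of cost $O(N^3)$. Their bound on the number of candidates,
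$$\mathbb E|X|\le\Big(1+\frac{\lambda_{\max}}{2(1-\lambda_{\max})}\Big)n,$$
diverges when the largest eigenvalue $\lambda_{\max}$ of $K$ tends to $1$. Poulson's factorization algorithm [17], which also covers non-Hermitian kernels, is cubic for dense matrices too. Fast matrix multiplication lowers the exponent $3$ to $\omega$ (see [2]), but the whole kernel is still read.

Faster methods exist when the process is given in another form. From an orthonormal basis, Barthelmé, Tremblay and Amblard [3] sample a projection DPP in $O(Nn+n^3\log n)$ operations. From the entries of $L=K(I-K)^{-1}$, Dereziński, Calandriello and Valko [8] obtain a first exact sample in $O(Nn^6+n^9)$ operations and each further one in $O(n^6)$, up to logarithms; see also [5]. Again from $L$, Anari, Liu and Vuong [2] approximately sample DPPs of fixed size $n$ in $O(Nn^{\omega-1})$ operations, up to logarithms. These bounds do not transfer to a general marginal kernel. The matrix $L$ does not exist when $\lambda_{\max}=1$, and otherwise its entries come from an $N\times N$ inversion.

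Our main result is an exact sampler for **every** Hermitian marginal kernel, with expected cost
$$O\big(N(1+n)^2\log^5N\big).$$
The constant is absolute, and the bound on the number of candidates becomes $\mathbb E|X|\le3n$. To our knowledge, no earlier exact sampler for general marginal kernels has cost $o(N^2)$, even for bounded $n$. Our lower bounds show that the linear dependence on $N$ is necessary and cannot be amortized over many samples. In particular, the guarantee of [8] for repeated sampling is impossible when the input is $K$.

The algorithm reveals the points in continuous time. The corresponding conditional kernels are known from Georgii and Yoo [10] and Claeys and Glesner [6]. We combine them with classical thinning [16], unbiased estimators of acceptance probabilities [9, 13], and randomized Nyström approximation [1, 15]. Refining a sketch along a path of parameters is also an established idea [18]. The new ingredient is a certificate that makes sparse random products with $K$ both unbiased and accurate *for every outcome*, relative to a nearly singular matrix. Its cost is governed by the current total birth rate, whose expectation is always $n$.

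Section 1 fixes the notation. Section 2 describes the birth process and the estimation of its rates, and Section 3 constructs the certificate. Section 4 gives the algorithm and proves its exactness and complexity. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## 1. DPPs, their Marginals and Schur Complements

Let $\mathcal Y=\{1,\dots,N\}$ with $N\ge2$, and let $e_1,\dots,e_N$ be the canonical basis of $\mathbb C^N$. We write $Q_{A\times B}$ for submatrices, $Q_A=Q_{A\times A}$, $\preceq$ for the semidefinite order, and $\|x\|_Q^2=x^*Qx$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Given $0\preceq K\preceq I$, a random set $Y$ has law $\operatorname{DPP}(K)$ if $\mathbb P(A\subset Y)=\det K_A$ for all $A$. The general marginal theorem of [14] states that, for disjoint $A$ and $B$,
$$\mathbb P(A\subset Y,\ B\cap Y=\emptyset)=\det\big((I-K)_B\big)\det\big(K_A+K_{A\times B}((I-K)_B)^{-1}K_{B\times A}\big),\tag{1}$$
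the probability being zero if $(I-K)_B$ is singular. Throughout the paper,
$$n=\operatorname{tr}K,\qquad\bar n=n+1,\qquad\Lambda=16\ln(2N),\qquad\varepsilon=\tfrac1{50},\qquad\alpha=\tfrac\varepsilon4 .$$

As in [14], computations are in exact real arithmetic. Reading an entry of $K$ costs one operation. So does an arithmetic operation, comparison, square root, logarithm, integer part or uniform random draw.

For $Q\succeq0$ and a subspace $\mathcal V\subset\mathbb C^N$, let $P$ be the orthogonal projector onto $Q^{1/2}\mathcal V$. The *Schur complement* $Q/\mathcal V=Q^{1/2}(I-P)Q^{1/2}$ satisfies
$$\|x\|_{Q/\mathcal V}=\min_{v\in\mathcal V}\|x-v\|_Q.\tag{2}$$
Hence $0\preceq Q/\mathcal V\preceq Q$, the difference has rank at most $\dim\mathcal V$, and $(Q/\mathcal V)/\mathcal W=Q/(\mathcal V+\mathcal W)$. Schur complements are computed by Cholesky steps (Appendix B); the matrix $Q^{1/2}$ appears only in proofs.

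For $A\subset\mathcal Y$, we write $Q/A$ when $\mathcal V=\operatorname{span}(e_i:i\in A)$, and we put $K^A=K/A$. The rows of $Q/A$ indexed by $A$ vanish. If $Q_A$ is invertible, then $Q/A=Q-Q_{\mathcal Y\times A}Q_A^{-1}Q_{A\times\mathcal Y}$. In all cases, $\det Q_{A\cup B}=\det Q_A\,\det((Q/A)_B)$ for $B$ disjoint from $A$.

We will also use the following fact. If $D\succ0$ and $0\preceq R\preceq cD$, then $\|D^{-1/2}R^{1/2}\|^2\le c$, so
$$\|Rx\|_{D^{-1}}^2\le c\|x\|_R^2\le c^2\|x\|_D^2.\tag{3}$$

## 2. Sequential Sampling in Continuous Time

### 2.1. Explicit Birth Rates of a DPP

Give each point of $Y\sim\operatorname{DPP}(K)$ an independent birth time, uniform on $[0,1]$, and let $Y_t$ be the set of points born by time $t$. For $0\le t<1$, define
$$D_t^A=I-tK^A,\qquad\Gamma_t^A=K^A(D_t^A)^{-1}=K^A+tK^A(D_t^A)^{-1}K^A.\tag{4}$$
These matrices exist for every kernel, since $D_t^A\succeq(1-t)I$. The next statement is essentially a finite version of formulas in [6, 10]. We prove it for completeness.

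**Proposition 1 (Birth process of a DPP).** *Let $0\le t<1$.*

1. *The Markov process that starts from $\emptyset$ and, at time $u$, jumps from $A$ to $A\cup\{i\}$ at rate $\Gamma_u^A(i,i)$ has the law of $Y_t$ at time $t$.*
2. *Given $Y_t=A$, the set $Y\setminus A$ has law $\operatorname{DPP}((1-t)\Gamma_t^A)$.*
3. *$\mathbb E\operatorname{tr}\Gamma_t^{Y_t}=n$.*
4. *If $t\le u<1$ and $A\subset A'$, then $\Gamma_u^{A'}\preceq\frac{1-t}{1-u}\Gamma_t^A$.*

*Proof.* Let $f_t(A)=\mathbb E[\mathbf 1_{A\subset Y}(1-t)^{|Y\setminus A|}]$. Expanding $\prod_{i\notin A}(1-t\mathbf 1_{i\in Y})$ gives
$$f_t(A)=\sum_{B\cap A=\emptyset}(-t)^{|B|}\det K_{A\cup B}=\det K_A\,\det D_t^A.$$
We claim that, for $B$ disjoint from $A$,
$$f_t(A\cup B)=f_t(A)\det\big((\Gamma_t^A)_B\big).\tag{5}$$
Put $Q=K^A$ and $D=D_t^A$. If $Q_B$ is singular, both sides vanish, because $0\preceq\Gamma_t^A\preceq Q/(1-t)$. Otherwise $D_t^{A\cup B}=D+tQ_{\mathcal Y\times B}Q_B^{-1}Q_{B\times\mathcal Y}$, and the matrix determinant lemma gives
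$$\det Q_B\,\det D_t^{A\cup B}=\det D\,\det\big(Q_B+tQ_{B\times\mathcal Y}D^{-1}Q_{\mathcal Y\times B}\big).$$
Multiplying by $\det K_A$ proves (5).

Since $\mathbb P(Y_t=A,\ B\subset Y)=t^{|A|}(1-t)^{|B|}f_t(A\cup B)$, statement 2 follows. Statement 3 then follows from $\mathbb E|Y\setminus Y_t|=(1-t)n$.

Differentiating $p_t(A)=\mathbb P(Y_t=A)=t^{|A|}f_t(A)$ and using (5) for singletons, we get
$$\frac{d}{dt}p_t(A)=\sum_{i\in A}\Gamma_t^{A\setminus\{i\}}(i,i)\,p_t(A\setminus\{i\})-\operatorname{tr}(\Gamma_t^A)\,p_t(A).$$
This is the forward equation of the process in statement 1. It is a finite linear system with continuous coefficients on $[0,1)$, so its solution is determined by $p_0$.

Finally, $(1-t\lambda)/(1-u\lambda)\le(1-t)/(1-u)$ for $\lambda\in[0,1]$, whence $\Gamma_u^{A'}\preceq\frac{1-t}{1-u}\Gamma_t^{A'}$. Also $\Gamma_t^{A'}\preceq\Gamma_t^A$. For $t=0$ this is $K^{A'}\preceq K^A$, and for $t>0$ it follows from $t\Gamma_t^A=(D_t^A)^{-1}-I$. ∎

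### 2.2. Bounded Unbiased Estimation of the Rates

By (4), a birth rate involves a quadratic form $y^*D^{-1}y$, which is too expensive to compute. However, to accept a point with probability $p$, it is enough to have an unbiased estimator of $p$ with values in $[0,1]$ (see [13]). We build one from a randomly truncated Neumann series, as in the von Neumann–Ulam method [9].

**Lemma 1 (Estimation of a quadratic form).** *Let $C,D\succ0$. Suppose that, for every $x$, we can draw a vector $\mathcal D(x)$ such that*
$$\mathbb E\,\mathcal D(x)=Dx\qquad\text{and, always,}\qquad\|Cx-\mathcal D(x)\|_{C^{-1}}\le\tfrac1{10}\|x\|_C.\tag{6}$$
*Given $y$, set $x_0=C^{-1}y$ and $x_{j+1}=x_j-C^{-1}\mathcal D(x_j)$, with fresh randomness at each step. Let $\nu$ be independent, with $\mathbb P(\nu\ge j)=2^{-j}$ for $j\ge0$. Then $V=\sum_{j=0}^\nu2^j\operatorname{Re}(y^*x_j)$ satisfies*
$$\mathbb EV=y^*D^{-1}y,\qquad\tfrac34\,y^*C^{-1}y\le V\le\tfrac54\,y^*C^{-1}y.$$
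*Computing $V$ takes one call to $\mathcal D$ on average.*

*Proof.* By (6), $\|x_j\|_C\le10^{-j}\|x_0\|_C$, so $|y^*x_j|\le10^{-j}y^*C^{-1}y$. The bounds on $V$ follow from $\sum_{j\ge1}5^{-j}=1/4$. By Jensen's inequality, $I-C^{-1}D$ has norm at most $1/10$ for $\|\cdot\|_C$. Hence
$$\sum_{j\ge0}\mathbb Ex_j=\sum_{j\ge0}(I-C^{-1}D)^jC^{-1}y=D^{-1}y,$$
which gives $\mathbb EV$. The number of calls is $\nu$, and $\mathbb E\nu=1$. ∎

For exactness, (6) must hold always, and not merely with high probability. The next section achieves this while reading only a small part of $K$.

## 3. Sparse Products with the Kernel

### 3.1. General Framework of Random Coverings

We write the identity as an average of sparse diagonal matrices. A member chosen uniformly from such a family is unbiased, and it remains so after we have conditioned on the whole family passing a test.

Let $a_1,\dots,a_N\ge0$ be weights with total $d\ge1$. A *covering* $(\Omega_b)_{1\le b\le g}$ with these weights is drawn as follows. If $d\ge N$, take $g=1$ and $\Omega_1=I$. Otherwise let $g=\lceil N/d\rceil$ and $c_i=1+\lfloor ga_i\rfloor$. Place $c_i$ copies of each item $i$ in distinct cells of a table with $\lceil2d\rceil$ rows and $g$ columns. There is room, since $\sum_ic_i\le N+gd\le2gd$. Shift each row cyclically by an independent uniform amount, and let $\Omega_b$ be the diagonal matrix with entries
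$$\Omega_b(i,i)=\frac g{c_i}\times\#\{\text{copies of }i\text{ in column }b\}.$$
This takes $O(N)$ operations. If $S_b$ denotes the support of the diagonal of $\Omega_b$, we always have
$$\frac1g\sum_b\Omega_b=I,\qquad|S_b|\le3d,\qquad\sum_b|S_b|\le3N,\qquad g\le\min(N,\,1+N/d).\tag{7}$$

**Lemma 2 (Accuracy of a covering).** *Let $\Xi$ be a matrix with $N$ columns and $\|\Xi\|\le1$. Let $0<\eta\le1$, and suppose that $a_i\ge\Lambda\eta^{-2}\|\Xi e_i\|^2$ for all $i$. With probability at least $1-(2N)^{-4}$,*
$$\|\Xi(\Omega_b-I)\Xi^*\|\le\eta\quad\text{for all }b.$$

*Proof.* The case $d\ge N$ is trivial. Otherwise fix $b$ and put $\rho=\eta^2/\Lambda$. The matrix $\Xi\Omega_b\Xi^*$ is a sum of independent matrices $W_j$, one for each row of the table. They act on the range of $\Xi$, whose dimension is at most $N$. They satisfy $0\preceq W_j\preceq\rho I$ and $\sum_j\mathbb EW_j=\Xi\Xi^*\preceq I$. Thus $\|W_j-\mathbb EW_j\|\le\rho$ and $\sum_j\mathbb E(W_j-\mathbb EW_j)^2\preceq\rho I$. The matrix Bernstein inequality (Appendix A) bounds the failure probability for this $b$ by $2N\exp(-3\Lambda/8)=(2N)^{-5}$. There are at most $N$ values of $b$. ∎

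The first bound below is the usual Nyström estimate, and its proof follows [15].

**Corollary 1 (Random pivots).** *Let $Q\succeq0$ and $\theta>0$, and suppose that $a_i\ge4\Lambda Q(i,i)/\theta$ for all $i$. With probability at least $1-(2N)^{-4}$,*
$$\|Q/S_1\|\le\theta\qquad\text{and}\qquad\|\Omega_b^{1/2}(Q/S_1)\Omega_b^{1/2}\|\le2\theta\quad\text{for all }b.$$

*Proof.* Apply Lemma 2 with $\Xi=(Q+\theta I)^{-1/2}Q^{1/2}$ and $\eta=1/2$. For all unit vectors $v$ and all $b$, it gives
$$\big|v^*Q^{1/2}\Omega_bQ^{1/2}v-v^*Qv\big|\le\tfrac12(v^*Qv+\theta).$$
Let $P$ be the projector defining $Q/S_1$, and suppose that $Pv=0$. For $b=1$ the first term vanishes, so $v^*Qv\le\theta$. For arbitrary $b$, the first term is then at most $2\theta$. Hence $\|(I-P)Q^{1/2}\|^2\le\theta$ and $\|(I-P)Q^{1/2}\Omega_b^{1/2}\|^2\le2\theta$, which are the two claims. ∎

### 3.2. Certificates for DPP Kernels

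Fix a set $A$ and a time $t<1$. Put $\delta=1-t$, $Q=K^A$, $D=D_t^A$ and $\Gamma=\Gamma_t^A$. We call $\widehat Q$ a *surrogate* at $(t,A)$ if
$$0\preceq\widehat Q\preceq Q\qquad\text{and}\qquad t(Q-\widehat Q)\preceq2\varepsilon D.\tag{8}$$
Then $\widehat D=I-t\widehat Q$ satisfies $D\preceq\widehat D\preceq(1+2\varepsilon)D$. The surrogates used by the algorithm will have low rank. Their first purpose is to bound the birth rates.

**Proposition 2 (Dominating rates).** *The numbers $q_i=(Q+t\widehat Q\widehat D^{-1}\widehat Q)(i,i)$ satisfy*
$$\Gamma(i,i)\le(2+4\varepsilon)q_i\qquad\text{and}\qquad\sum_iq_i\le\operatorname{tr}\Gamma.$$

*Proof.* Let $E=Q-\widehat Q$. By (3) and (8), $tED^{-1}E\preceq2\varepsilon E\preceq2\varepsilon Q$. Since $D^{-1}\preceq(1+2\varepsilon)\widehat D^{-1}$, (4) yields
$$\Gamma\preceq Q+2t\widehat QD^{-1}\widehat Q+2tED^{-1}E\preceq(1+4\varepsilon)Q+(2+4\varepsilon)t\widehat Q\widehat D^{-1}\widehat Q.$$
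For the second bound, the ordered eigenvalues of $\widehat Q$ are at most those of $Q$, and $\lambda\mapsto\lambda^2/(1-t\lambda)$ increases on $[0,1]$. Therefore $\operatorname{tr}(\widehat Q\widehat D^{-1}\widehat Q)\le\operatorname{tr}(QD^{-1}Q)$. ∎

The second purpose of a surrogate is to locate the directions in which $D$ is nearly singular. Products with $K$ must be more accurate there. Step 1 of the next algorithm sorts these directions by scale, so that high accuracy is paid for in only a few of them. We assume that $\delta>N^{-3}$ and put $\kappa_i=K(i,i)+1/N$, so that $\sum_i\kappa_i=\bar n$.

---

**Algorithm 1.** Certificate at $(t,A)$, given a surrogate $\widehat Q$

1. Let $T=\widehat D^{-1}-I$ and $\tau=\operatorname{tr}T$. Let $M\ge0$ be the smallest integer with $2^M\ge\min(\tau,1/\delta)$, and set $T_M=T$.
   - For $m=M,\dots,1$, draw a covering with weights $2^{3-m}\Lambda T(i,i)$. Call its first support $J_m$, and set $T_{m-1}=T_m/J_m$. Set $T_{-1}=0$.
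   - The Cholesky decomposition of $T$, with pivots taken in $J_M,\dots,J_1$ and then in $\mathcal Y$, gives $T=\sum_{m=0}^MH_mH_m^*$ with $H_mH_m^*=T_m-T_{m-1}$. Zero pivots are skipped.
2. Draw a covering $(\Omega_b)$ with weights $8\Lambda\kappa_i/\alpha$, and call its supports $S_b$. For each $0\le m\le M$, draw a covering $(\Omega_b^m)$ with weights $8\Lambda^2(2^m\kappa_i+\|H_m^*e_i\|^2)/\alpha$.
3. Let $\mathcal V$ be spanned by the $e_i$, $i\in S_1$, and by the columns of all the matrices $\Omega_1^mH_m$. Compute a factor $F$ such that $R:=K/\mathcal V=K-FF^*$.
4. Check that, for all $b$ and $m$,
$$\Omega_b^{1/2}R\,\Omega_b^{1/2}\preceq\alpha I,\qquad H_m^*\Omega_b^mR\,\Omega_b^mH_m\preceq\frac\alpha\Lambda I.\tag{9}$$
If a check fails, start again.

---

Let $r_m$ be the number of columns of $H_m$. Since $0\preceq T\preceq D^{-1}-I=t\Gamma$, we have $\|T\|\le2^M$ and $\tau\le\operatorname{tr}\Gamma\le n/\delta$. For $1\le m\le M$ we have $2^{m-1}<\tau$, so all the total weights are at least $1$. By (7) and $\delta>N^{-3}$, every attempt satisfies
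$$M+1\le\Lambda,\qquad\sum_mr_m\le\operatorname{rank}\widehat Q,\qquad2^mr_m\le24\Lambda\tau\ \ (m\ge1),\tag{10}$$
and
$$\dim\mathcal V\le\operatorname{rank}\widehat Q+24\Lambda\bar n/\alpha.\tag{11}$$

**Proposition 3 (Success of the checks).** *Each attempt of Algorithm 1 succeeds with probability at least $1/2$.*

*Proof.* Each estimate below is applied conditionally on the earlier draws.

In step 1, $T_m\preceq T$, so Corollary 1 applies to $T_m$ with $\theta=2^{m-1}$. If these $M$ estimates hold, then $\|H_m\|^2\le\|T_m\|\le2^m$ for every $m$.

Corollary 1 applied to $K$ with $\theta=\alpha/2$ gives the first inequality in (9), since $R\preceq K/S_1$.

For the second one, we use the stacking argument from approximate matrix multiplication (see [7]). Let
$$\Xi=\frac1{\sqrt2}\begin{pmatrix}K^{1/2}\\2^{-m/2}H_m^*\end{pmatrix},\qquad\eta=2^{-2-m/2}\sqrt{\alpha/\Lambda}.$$
Then $\|\Xi\|\le1$, and the weights of $(\Omega_b^m)$ satisfy the hypothesis of Lemma 2. The off-diagonal block in its conclusion gives $\|K^{1/2}(\Omega_b^m-I)H_m\|\le\frac12\sqrt{\alpha/\Lambda}$ for all $b$. For any vector $h$ we have $\Omega_1^mH_mh\in\mathcal V$, so (2) yields
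$$\|\Omega_b^mH_mh\|_R\le\|(\Omega_b^m-\Omega_1^m)H_mh\|_K\le\sqrt{\alpha/\Lambda}\,\|h\|.$$

We have used $2M+2\le2\Lambda$ estimates. The failure probability is at most $2\Lambda(2N)^{-4}<1/2$. ∎

**Proposition 4 (Sparse unbiased vectors).** *Fix any output of Algorithm 1. For every $x\in\mathbb C^N$, one can draw a vector $\tilde x$ with $O(\Lambda^2\bar n/\delta)$ nonzero coordinates such that*
$$\mathbb E\tilde x=x\qquad\text{and, always,}\qquad\|\tilde x\|_R^2\le\varepsilon\|x\|_D^2.$$
*In particular, $R\preceq\varepsilon D$.*

*Proof.* Let $z=\widehat Dx$ and $h_m=H_m^*z$. Since $\widehat D^{-1}=I+\sum_mH_mH_m^*$,
$$x=z+\sum_mH_mh_m,\qquad\|z\|^2+\sum_m\|h_m\|^2=\|x\|_{\widehat D}^2.$$

We may assume that $z\ne0$. Let $\beta_b=\|\Omega_b^{1/2}z\|$, and let $\bar\beta$ be the mean of these $g$ numbers. By (7), $0<\bar\beta\le\|z\|$. Choose $b$ with probability $\beta_b/(g\bar\beta)$ and put $\tilde z=(\bar\beta/\beta_b)\Omega_bz$. As $\beta_b=0$ implies $\Omega_bz=0$, we have $\mathbb E\tilde z=z$. By (9), $\|\tilde z\|_R\le\sqrt\alpha\,\bar\beta\le\sqrt\alpha\|z\|$.

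For each $m$, choose a member $\Omega_{b_m}^m$ of the $m$-th covering uniformly, and set
$$\tilde x=\tilde z+\sum_m\Omega_{b_m}^mH_mh_m.$$
Then $\mathbb E\tilde x=x$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\|\tilde x\|_R^2\le\Big(\sqrt\alpha\|z\|+\sqrt{\alpha/\Lambda}\sum_m\|h_m\|\Big)^2\le2\alpha\|x\|_{\widehat D}^2\le\varepsilon\|x\|_D^2.$$
By (7), the support of $\tilde x$ has size $O(\Lambda^2(2^M\bar n+\tau))$, where $2^M\le2/\delta$ and $\tau\le n/\delta$. The last assertion follows from Jensen's inequality, $\|x\|_R^2\le\mathbb E\|\tilde x\|_R^2$. ∎

## 4. Adaptive Thinning Algorithm

### 4.1. Adaptive Thinning for DPPs

Time is divided into phases at the points $t_s=1-(1-\varepsilon)^s$. Let $s_*=O(\log N)$ be the first index with $1-t_{s_*}\le N^{-3}$. In each phase, the surrogate yields a certificate, and the certificate yields the next surrogate. Unlike the Bernoulli process of [14], the dominating process is updated from one phase to the next.

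---

**Algorithm 2.** Adaptive thinning of a DPP with kernel $K$

1. Set $A\leftarrow\emptyset$ and $\widehat Q\leftarrow0$.
2. For $s=0,\dots,s_*-1$:
   - Fix $t=t_s$, $Q=K^A$ and $\widehat D=I-t\widehat Q$ for this phase. Compute the $q_i$ of Proposition 2 and run Algorithm 1.
   - Draw a Poisson process $X_s$ on $[t_s,t_{s+1})\times\mathcal Y$ with rate $3q_i$ at item $i$.
   - Visit its points $(u,i)$ by increasing $u$. With the current set $A$, apply Lemma 1 to the matrix $D_u^A$, using
   $$y=K^Ae_i,\qquad C=\widehat D+t(Q-K^A),\qquad\mathcal D(x)=x-u(K^A-R)x-uR\tilde x.$$
   Put $Z=K^A(i,i)+uV$, and add $i$ to $A$ with probability $Z/(3q_i)$.
   - At the end of the phase, set $\widehat Q\leftarrow K^A-R/A$.
3. Compute the $q_i$ at $t=t_{s_*}$, and let $\pi=\min\big(1,\,3(1-t)\sum_iq_i\big)$.
   - With probability $1-\pi$, return $A$.
   - Otherwise compute $G=(1-t)\Gamma_t^A$ in full. With $\mu=\operatorname{DPP}(G)$, draw $B$ with probability $\big(\mu(B)-(1-\pi)\mathbf 1_{B=\emptyset}\big)/\pi$, and return $A\cup B$.

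---

In step 2, the matrices $K^A-R$ and $C-I$ have low rank and are stored in factored form. The kernel $K$ itself is applied only to sparse vectors.

**Theorem 1 (Exactness and number of candidates).** *For every Hermitian $K$ with $0\preceq K\preceq I$, Algorithm 2 is well defined, terminates almost surely, and returns a set with law $\operatorname{DPP}(K)$. The process of candidates $X=\bigcup_sX_s$ satisfies $\mathbb E|X|\le3n$.*

*Proof.* We first check by induction that $\widehat Q$ is a surrogate at each time $t_s$. This holds at $t_0=0$. Suppose that it holds at $t=t_s$, and write $D=I-tQ$ and $\delta=1-t$. Let $A'$ be the set at the end of the phase, and let $\widehat Q'=K^{A'}-R/A'$. Since $R/A'=K^{A'}/\mathcal V$,
$$0\preceq\widehat Q'\preceq K^{A'},\qquad\operatorname{rank}\widehat Q'\le\dim\mathcal V.\tag{12}$$
As $t_{s+1}-t_s=\varepsilon\delta$ and $D\succeq\delta I$, we have $D_{t_{s+1}}^{A'}\succeq D-\varepsilon\delta I\succeq(1-\varepsilon)D$. Proposition 4 then gives
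$$K^{A'}-\widehat Q'=R/A'\preceq R\preceq\varepsilon D\preceq2\varepsilon D_{t_{s+1}}^{A'},$$
which proves (8) at $t_{s+1}$.

Next, consider a candidate $(u,i)$ of this phase and the current set $A$. We have $C\succeq D$ and
$$0\preceq C-D_u^A=t(Q-\widehat Q)+(u-t)K^A\preceq3\varepsilon D\preceq3\varepsilon C.$$
Moreover, $\mathbb E\,\mathcal D(x)=D_u^Ax$ and
$$Cx-\mathcal D(x)=(C-D_u^A)x+uR\tilde x-uRx.$$
By (3) and Proposition 4, these three terms have $C^{-1}$-norm at most $3\varepsilon\|x\|_C$, $\varepsilon\|x\|_C$ and $\varepsilon\|x\|_C$. Since $5\varepsilon=1/10$, condition (6) holds.

Lemma 1 and (4) now give $\mathbb EZ=\Gamma_u^A(i,i)$. Using $C\succeq D_u^A$, then Proposition 1(4) and Proposition 2, we always have
$$0\le Z\le\tfrac54\Gamma_u^A(i,i)\le\frac54\cdot\frac{2+4\varepsilon}{1-\varepsilon}\,q_i\le3q_i.$$
So $Z/(3q_i)$ is a valid probability. Given the past, the candidate is accepted with probability exactly $\Gamma_u^A(i,i)/(3q_i)$.

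Candidates at $i$ arrive at rate $3q_i$. Conditionally on the earlier phases and on the certificate, $A$ therefore jumps to $A\cup\{i\}$ at rate $\Gamma_u^A(i,i)$. This includes the case $q_i=0$, where that rate is zero. The rate depends only on $(u,A)$. By Proposition 1(1), $A$ has the law of $Y_{t_s}$ at each time $t_s$.

In step 3, Proposition 2 gives $1-\mu(\emptyset)\le\min(1,\operatorname{tr}G)\le\pi$. Thus the law prescribed for $B$ is a probability distribution whenever $\pi>0$. Taking both branches together, the set added to $A$ has conditional law $\mu$. By Proposition 1(2), the output has law $\operatorname{DPP}(K)$.

Termination follows from Proposition 3. Finally, by Proposition 2 and Proposition 1(3),
$$\mathbb E|X|\le3\sum_{s<s_*}(t_{s+1}-t_s)\,\mathbb E\operatorname{tr}\Gamma_{t_s}^{Y_{t_s}}\le3n.\qquad∎$$

### 4.2. Computational Complexity

**Theorem 2 (Cost of exact sampling).** *Uniformly over all Hermitian $K$ with $0\preceq K\preceq I$, Algorithm 2 uses $O(N(1+n)^2\log^5N)$ operations on average, including its accesses to $K$.*

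*Proof.* Let $k=24s_*\Lambda\bar n/\alpha=O(\Lambda^2\bar n)$. By (11) and (12), $\dim\mathcal V$ and $\operatorname{rank}\widehat Q$ never exceed $k$. We condition on the state at the start of a phase, use the notation of Section 3.2, and put $w=k+|A|$. The elementary costs are listed in Appendix B. Computing $T$ and all the $q_i$ takes $O(Nw^2)$ operations.

*The certificate.* Steps 1 and 2 of an attempt cost $O(Nw^2)$. The total weight of the covering $(\Omega_b^m)$ is
$$d_m=8\Lambda^2(2^m\bar n+\|H_m\|_F^2)/\alpha,$$
so $k=O(d_m)$. From (10) and $\sum_m\|H_m\|_F^2=\tau$, we obtain
$$\sum_mr_md_m=O\big(\Lambda^2(\bar nk+\bar nM\Lambda\tau+k\tau)\big)=O\big(\Lambda^4\bar n(\bar n+\tau)\big).\tag{13}$$
Each column of $\Omega_1^mH_m$ has at most $3d_m$ nonzero coordinates. Step 3 thus costs $O(Nk^2+N\sum_mr_md_m)$.

A check of the first kind in (9) concerns only the submatrix $R_{S_b}$, where $|S_b|\le k$. Forming and testing it costs $O(|S_b|k^2)$. By (7), these checks cost $O(Nk^2)$ in total.

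Consider a check of the second kind, where $\Omega_b^m$ has a support of size $\sigma$. With $U=\Omega_b^mH_m$, the matrix to test is $U^*KU-(F^*U)^*(F^*U)$. Forming and testing it costs
$$O\big(\sigma^2r_m+\sigma kr_m+\min(k,N)\,r_m^2\big).$$
By (7), there are at most $1+N/d_m$ supports, each has size at most $3d_m$, and their sizes sum to at most $3N$. Since $r_m\le k=O(d_m)$, the sum over $b$ is $O(Nr_md_m)$.

These bounds hold for every attempt, and at most two attempts are needed on average. By (13), the expected cost of Algorithm 1 is
$$O\big(Nw^2+N\Lambda^4\bar n(\bar n+\operatorname{tr}\Gamma)\big).\tag{14}$$

*The thinning.* The number $|X_s|$ is Poisson with mean at most $3\varepsilon\delta\operatorname{tr}\Gamma\le n$. During the phase, all factored matrices have width $O(w+|X_s|)$. By Proposition 4, drawing $\tilde x$, evaluating $\mathcal D(x)$ and applying $C^{-1}$ cost
$$O\big(N(w+|X_s|+\Lambda^2\bar n/\delta)\big).$$
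Each candidate needs $O(1)$ such evaluations on average. The same bound covers the generation of the candidate and the rank-one updates after an acceptance. As $\mathbb E|X_s|^2\le n+n^2$, the expected total is
$$O\big(N(nw+\bar n^2+\Lambda^2\bar n\operatorname{tr}\Gamma)\big),$$
which is within (14).

*Summation over the phases.* At the start of each phase, $\mathbb E\operatorname{tr}\Gamma=n$ and $\mathbb E|A|^2\le\mathbb E|Y|^2\le n+n^2$. The expectation of (14) is therefore $O(N\Lambda^4\bar n^2)$, and there are $O(\Lambda)$ phases.

*The last step.* The second branch is taken with probability $\mathbb E\pi\le3nN^{-3}$. In it, we decide successively whether $1,\dots,N$ belong to $B$. The probability of a prefix of decisions is obtained from (1) applied to $G$: subtract $1-\pi$ if the prefix selects no point, then divide by $\pi$. This takes $O(N^4)$ operations in all, so the branch contributes $O(Nn)$ to the expectation. ∎

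The key point is that (14) is *linear* in $\operatorname{tr}\Gamma$. This trace can be of order $1/\delta$ when $K$ has eigenvalues at or near $1$, but its mean is unaffected.

## 5. Lower Bounds

In this section, an *exact sampler* is any randomized algorithm that queries entries adaptively, stops almost surely, and has the correct output law for every real symmetric kernel $0\preceq K\preceq I$. The diagonal and all computations are free. The off-diagonal pairs that it reads form its *query graph* on $\mathcal Y$.

There are finitely many pairs (query graph, output), so almost surely the observed pair has positive probability. Suppose that a pair has positive probability under $K$. Then it also has positive probability under any kernel $K'$ that agrees with $K$ on the diagonal and on the edges of the graph, because the same random choices produce the same run. We combine this observation with Turán's theorem (Appendix A). Bhattacharjee et al. [4] use that theorem similarly to hide a block from deterministic eigenvalue algorithms.

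**Theorem 3 (Entries needed for exact sampling).**

1. *Let $4\le n\le N/2$. On the kernel $K=(n/N)I$, every exact sampler reads at least $Nn/16$ off-diagonal entries on average.*
2. *Let $8\le\ell\le N$. There is a kernel with trace less than $2$ on which every exact sampler of $\ell$ independent copies reads at least $N\ell/200$ off-diagonal entries on average, preprocessing included.*

*Proof.* 1. Consider a query graph and an output $Y$ that occur together with positive probability. Suppose that $\mathcal Y\setminus Y$ contains an independent set $B$ with $|B|\ge N/n$. Replace the off-diagonal entries of $K_B$ by $(1-n/N)/(|B|-1)$, which is at most $n/N$. The resulting matrix $K'$ is a valid kernel, and $K'_B$ has eigenvalue $1$. Under $K'$, the probability of missing $B$ is $\det(I-K'_B)=0$. This contradicts the observation above.

Let $p=N-|Y|$, and let $h$ be the number of edges of the query graph. Turán's theorem on $\mathcal Y\setminus Y$ now gives $h\ge(np^2/N-p)/2$. Since $\mathbb Ep=N-n$, Jensen's inequality yields
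$$\mathbb Eh\ge\frac{N-n}2\Big(\frac{n(N-n)}N-1\Big)\ge\frac N4\Big(\frac n2-1\Big)\ge\frac{Nn}{16}.$$

2. Let $v=N^{-1/2}(1,\dots,1)^T$ and
$$K=\frac1NI+\Big(1-\frac1N-\frac1{2\ell}\Big)vv^T.$$
Then $\operatorname{tr}K<2$, and a sample is empty with probability $\frac1{2\ell}(1-1/N)^{N-1}\ge1/(2e\ell)$. At least one of the $\ell$ samples is therefore empty with probability at least $1-\exp(-1/(2e))>1/6$. It suffices to show that, on this event, the query graph almost surely has more than $N\ell/32$ edges.

Consider a graph with at most that many edges. By Turán's theorem, any set of at least $N/2$ vertices contains an independent set of size at least
$$\frac{N^2/4}{N/2+N\ell/16}\ge\frac{2N}\ell.$$
Removing such sets one after another, we cover at least $N/2$ vertices by disjoint independent sets, each of size at least $2N/\ell$. Let $E(i,j)=1/N$ when $i\ne j$ lie in the same set, and let $E(i,j)=0$ otherwise. Then $I/N+E\succeq0$, so $K+\theta E\succeq0$ for $\theta\in[0,1]$. Moreover,
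$$v^TEv\ge\frac1{N^2}\cdot\frac N2\Big(\frac{2N}\ell-1\Big)\ge\frac1{2\ell}.$$
Hence $\lambda_{\max}(K+E)\ge1$. By continuity, $K'=K+\theta E$ has largest eigenvalue exactly $1$ for some $\theta\in(0,1]$. This valid kernel agrees with $K$ on the diagonal and on the graph, and its samples are almost surely nonempty. So, under $K$, this graph has probability zero of occurring together with an empty sample. ∎

## 6. Discussion

Algorithm 2 replaces the cubic cost of sequential thinning [14] by $O(N(1+n)^2\log^5N)$, and it removes the dependence on $\lambda_{\max}$ from the number of candidates. On average it reads a vanishing fraction of the kernel as soon as $n=o(\sqrt N/\log^{5/2}N)$. When $n$ is at most polylogarithmic in $N$, Theorems 2 and 3 determine the worst-case expected cost of $\ell\le N$ exact samples: it is $N\ell$, up to logarithmic factors.

For larger $n$, a factor of about $n$ separates our upper and lower bounds for one sample, and we have not closed this gap. When $n$ is close to $N$, dense factorization remains preferable. Finally, these results are operation counts in exact arithmetic. The constants have not been optimized, and we make no claim about practical running times or floating-point stability.

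## Appendix A. Two Classical Inequalities

**Matrix Bernstein inequality** [19]. Let $W_j$ be finitely many independent, centered, Hermitian random matrices of dimension at most $N$. Suppose that $\|W_j\|\le\rho$ and $\|\sum_j\mathbb EW_j^2\|\le\sigma^2$. Then, for $\eta>0$,
$$\mathbb P\Big(\Big\|\sum_jW_j\Big\|\ge\eta\Big)\le2N\exp\Big(-\frac{\eta^2/2}{\sigma^2+\rho\eta/3}\Big).$$

**Turán's theorem** [20]. A graph with $p\ge1$ vertices and at most $h$ edges has an independent set of size at least $p^2/(p+2h)$.

## Appendix B. Low-Rank and Cholesky Updates

A matrix is *factored with width $w$* if it is stored as $FWF^*$, with $F$ of size $N\times w$. All widths in this paper are $O(N)$. Multiplying such a matrix by a vector costs $O(Nw)$, and computing its diagonal costs $O(Nw^2)$. Sums and products of factored matrices are again factored, and they are obtained in $O(Nw^2)$ operations. The same cost gives inverses, through Woodbury's formula
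$$(I-FWF^*)^{-1}=I+FW(I-F^*FW)^{-1}F^*.$$
If $C\succ0$ and $C^{-1}-I$ is factored, the update
$$(C+ff^*)^{-1}=C^{-1}-\frac{C^{-1}ff^*C^{-1}}{1+f^*C^{-1}f}$$
costs $O(Nw)$ and increases the width by one.

A Schur complement is stored as $R=Q/\mathcal V=Q-FF^*$. To add a vector $v$ to $\mathcal V$, compute $Rv$. If $v^*Rv=0$, nothing changes. Otherwise, (2) shows that it suffices to append the column $Rv/\sqrt{v^*Rv}$ to $F$. This Cholesky step lowers the rank of $R$ by one, so $F$ never has more than $\min(\dim\mathcal V,\operatorname{rank}Q)$ columns. When $Q=K$, $F$ has width $w$, and $v$ has $\sigma$ nonzero coordinates, the step costs $O(N(\sigma+w))$.

For pivots $v=e_i$, we keep the diagonal of $R$ up to date, so that a zero pivot is skipped in constant time. A positive semidefinite matrix factored with width $w$ is thus completely decomposed in $O(Nw^2)$ operations.

Finally, Cholesky elimination tests whether an $r\times r$ Hermitian matrix is positive semidefinite in $O(r^3)$ operations. It rejects at a negative pivot, or at a zero pivot whose row is nonzero.
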